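\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\smallskip\noindent{\bf Remark:}}{\smallskip}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\e{\mathbf e}
\def\vv{\mathbf v}\def\w{\mathbf w}
\def\R{\mathbb R}\def\E{\mathbb E}\def\I{\mathbb I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large Eigenvalues of Gaussian Kernel Matrices with Exponentially Many Samples, with Applications to Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian kernel matrix of $n$ random points in $\R^d$ with independent coordinates has spectral norm at most $2$ as long as $(\log n)/d$ is small. Kasiviswanathan and Rudelson proved this, and deduced a lower bound on the noise needed to release kernel ridge regression coefficients privately.

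We determine what happens for every value of $(\log n)/d$. For coordinates drawn from any atomless subgaussian distribution, we find the rate at which the norm bound fails, and we prove matching upper and lower bounds on the exponential order of the $k$th eigenvalue for every $k\le n/2$. Almost all eigenvalues share one order, $e^{-\gamma d}$. The exponent $\gamma$ solves a variational problem for a single coordinate, and it becomes positive when $(\log n)/d$ passes the entropy of the kernel's integral operator. From that point on, for every unbounded distribution, the integral operator overestimates these eigenvalues by a power of $n$.

As an application, we show that the noise needed to protect random sensitive attributes when releasing the regression coefficients is $n^{o(1)}/(\lambda+e^{-\gamma d})$, where $\lambda$ is the regularization parameter. The earlier lower bound can be raised to this level and no further.
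\end{abstract}

\section{Introduction}
A kernel method sees its data $\x_1,\dots,\x_n\in\R^d$ through a kernel matrix. For the Gaussian kernel with parameter $a>0$, this is the matrix $K$ with entries $K_{ij}=\exp(-a\|\x_i-\x_j\|^2)$. Its eigenvalues control how well a model can fit the data, and also how much the fitted model reveals about individual records.

Kasiviswanathan and Rudelson~\cite[Theorem 3.3]{KR} considered random $\x_i$ with independent subgaussian coordinates. They showed that $\|K\|\le2$ with high probability if $a\ge(2+\delta)(\log n)/d$ and $n\le e^{C_1d}$. For fixed $a$, their theorem covers sample sizes $n=e^{Rd}$ with a small rate $R$. It leaves open how large $R$ may be, and what the spectrum looks like once $R$ is too large.

In this paper, we answer both questions for coordinates with a common atomless subgaussian distribution. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel's integral operator for one coordinate. They sum to $1$, and they define two critical rates,
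\[
\log(1/\mu_1)\quad<\quad H=\sum_j\mu_j\log(1/\mu_j).
\]
Below the first rate, $K$ is close to the identity. Between the two, $\|K\|$ is exponentially large, but almost all eigenvalues are still $e^{o(d)}$. Above $H$, almost all eigenvalues are $e^{-(\gamma+o(1))d}$ with $\gamma>0$. For standard normal data and $a=1$, the transitions occur at $n=2^d$ and $n=4^d$. Our main result, Theorem~\ref{thm:main}, gives $\gamma$ and the exponent of the $k$th eigenvalue for every $k\le n/2$.

The usual prediction for the $k$th eigenvalue of $K$ is $n$ times the $k$th eigenvalue of the $d$-dimensional integral operator. In general, this gives the wrong $\gamma$, because small eigenvalues of the operator can be carried by regions that hold too few sample points. We prove an upper bound that discards those points. The main work is the matching lower bound. For it, we show that the best choice of parameters in the upper bound defines a change of density and a linear map, under which the feature vectors have a nearly flat covariance.

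\paragraph{Applications.} Suppose that the $\x_i$ are public and each individual has a sensitive bit $y_i$. A curator releases the kernel ridge regression coefficients $(K+\lambda\I)^{-1}\y$ with noise in each coordinate. The attack in~\cite{KR} recovers almost all the bits if the noise is $o(1/(\lambda+\|K\|))$. We show that, for random bits, the true threshold is $n^{o(1)}/(\lambda+e^{-\gamma d})$. Below it, a linear attack recovers almost all the bits. Above it, independent noise leaves every attack with a vanishing advantage.

For example, take standard normal data, $a=1$, $n\approx6.75^d$ and $\lambda=1/n$. The spectral norm argument tolerates noise of about $n^{-0.637}$, and the integral operator suggests a threshold of $n^{0.089}$. The actual threshold is $n^{0.186}$, with exponents rounded to three decimals.

\subsection{Comparison with Related Work}
For fixed $d$, the eigenvalues of $K/n$ converge to those of the integral operator~\cite{KG,Braun}. In high dimension, the spectrum of kernel matrices has been studied for $n$ proportional to $d$~\cite{ElK,CS,FM} and for $n$ polynomial in $d$~\cite{GMMM,LY,KNH}. Biroli and M\'ezard~\cite{BM} considered exponentially many samples, but studied kernel density estimates, which correspond to row sums of $K$.

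Matrix concentration~\cite{Minsker,Tropp} applies for all $n$, and locates the eigenvalues that are much larger than $\log n$. Combined with decoupling, it also bounds the off-diagonal part of a kernel matrix, as in the work of Kaushik, Romberg and Muthukumar~\cite{KRM}. Our Lemma~\ref{lem:large} and Theorem~\ref{thm:norm} are applications of these known tools. The tools give no lower bound on exponentially small eigenvalues, and we know of no earlier determination of their order in our setting.

Some of our ingredients come from quantum information theory, where unit feature vectors play the role of pure states. The near-orthogonality of most feature vectors below the rate $H$ is in essence the typical subspace argument of Hausladen \emph{et al.}~\cite{HJSWW}, and our lower bound runs that argument after a change of density. The integral operator prediction corresponds to Hayashi's exponent for pure-state compression~\cite{Hayashi}. Our $\gamma$ is instead a Legendre transform of the (suitably scaled) Petz--Augustin information~\cite{CGH,MO}. In finite dimension, the case $p=0$ of the fixed-point equation in Lemma~\ref{lem:opt} is known from that literature~\cite{MO}. Deriving such an equation from an extremal problem goes back at least to Lewis~\cite{Lewis}.

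Reconstruction attacks were introduced by Dinur and Nissim~\cite{DN}, and were developed for attribute privacy in~\cite{KRSU,KRS}. The closest work to ours is~\cite{KR}, which gives no mechanism matching its lower bound. Barzilai \emph{et al.}~\cite{BMG} show that exact evaluations of a kernel model determine its training points. Their theorem does not address noise.

\section{Preliminaries}
\paragraph{Notation.} We write $\lambda_k(M)$ for the $k$th largest eigenvalue of $M$, and $\|M\|$ and $\|M\|_F$ for its spectral and Frobenius norms. The positive semidefinite order is $\preceq$, the identity is $\I$, and the Hamming distance is $d_H$. Logarithms are natural.

Throughout, $a>0$ is fixed, and $\nu$ is a fixed subgaussian distribution on $\R$ without atoms. The vectors $\x_1,\dots,\x_n$ are independent with distribution $\nu^{\otimes d}$. We let $d\to\infty$ with
\[
(\log n)/d\to R\in(0,\infty).
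\]
``With high probability'' means with probability tending to $1$. The positive constants $C,c$ do not depend on $d$ and may differ between occurrences. Asymptotic inequalities are asserted for large $d$.

\subsection{Background on the Gaussian Kernel}
For $x\in\R$, define the unit vector $\phi(x)=\big(e^{-ax^2}(2a)^{j/2}x^j/\sqrt{j!}\big)_{j\ge0}$ in $\ell_2$. Then $\langle\phi(x),\phi(x')\rangle=e^{-a(x-x')^2}$, and distinct points have linearly independent images. The matrix $K$ is the Gram matrix of the vectors $\Phi(\x_i)$, where $\Phi(\x)=\phi(x_1)\otimes\dots\otimes\phi(x_d)$.

A \emph{density operator} is a positive semidefinite operator $\sigma$ on $\ell_2$ with trace $1$. Its entropy is $H(\sigma)=-\tr(\sigma\log\sigma)$. The basic example is
\[
\Sigma=\E[\phi(x)\phi(x)^\top],\qquad x\sim\nu,
\]
whose eigenvalues are the $\mu_j$ of the introduction. Note that $\E[\Phi\Phi^\top]=\Sigma^{\otimes d}$.

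Let $\sigma$ have eigenvalues $\sigma_j$ in an orthonormal basis $\e_j$. For $\theta>0$, put
\[
g_{\theta,\sigma}(x)=\langle\phi(x),\sigma^{-\theta}\phi(x)\rangle=\sum_j\sigma_j^{-\theta}\langle\phi(x),\e_j\rangle^2\in[1,\infty],
\]
with the conventions $0^{-\theta}=\infty$ and $\infty\cdot0=0$. We set $\sigma^0=\I$, so that $g_{0,\sigma}=1$. If $V$ is spanned by the top $M$ eigenvectors of $\sigma$, then the other eigenvalues are at most $1/M$, and so
\begin{equation}\label{eq:dist}
g_{\theta,\sigma}(x)\ge M^\theta\dist(\phi(x),V)^2.
\end{equation}

\begin{lemma}\label{lem:basic}
a) $\tr\Sigma^s<\infty$ for all $s>0$, and some density operator $\sigma$ has $\E g_{\theta,\sigma}<\infty$ for all $\theta$.

b) $\Sigma$ has infinite rank. For every integer $M\ge1$ there is $C_M$ such that $\E\log g_{\theta,\sigma}\ge\frac\theta2\log M-C_M$ for all $\theta$ and $\sigma$.
\end{lemma}
\begin{proof}
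The squared coordinates of $\phi(x)$ form the Poisson distribution with mean $2ax^2$. Since $\nu$ has all moments, $\sum_j(j+1)^m\Sigma_{jj}<\infty$ for every $m$. Part a) follows from the inequality $\tr\Sigma^s\le\sum_j\Sigma_{jj}^s$ for $s\le1$, and from taking $\sigma$ diagonal with entries proportional to $(j+1)^{-2}$.

For Part b), draw $2M+2$ independent points from $\nu$. They are almost surely distinct. So there is $c>0$ such that, with probability greater than $1/2$, the least eigenvalue of their kernel matrix exceeds $(M+1)c$. Suppose that an $M$-dimensional subspace $V$ had $\Pr[\dist(\phi(x),V)^2\le c]\ge1/2$. Then, with probability at least $1/2$, some $M+1$ of the feature vectors would be within $\sqrt c$ of $V$. Some combination of them with a unit coefficient vector is orthogonal to $V$, and has squared norm at most $(M+1)c$. This is a contradiction. Hence $\Pr[\dist(\phi(x),V)^2>c]>1/2$ for every such $V$. Both claims follow, the second by~\eqref{eq:dist} and $g_{\theta,\sigma}\ge1$.
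\end{proof}

\subsection{Background on Concentration}
We use Chernoff's bound in the following form. If a nonnegative random variable has a finite exponential moment, then the average of $d$ independent copies is within any fixed $\delta>0$ of its mean, except with probability $e^{-cd}$.

We also use a standard consequence of the operator Bernstein inequality with intrinsic dimension. It is obtained by applying that inequality after conjugating by $(\E A+2CL\log n\,\I)^{-1/2}$.

\begin{proposition}[see~\cite{Minsker} and {\cite[Chapter 7]{Tropp}}]\label{prop:bern}
Let $\vv_1,\dots,\vv_m$, with $m\le n$, be independent random vectors in a separable Hilbert space with $\|\vv_i\|^2\le L$. Let $A=\sum_i\vv_i\vv_i^\top$. With probability at least $1-n^{-4}$,
\[
\tfrac12\E A-CL\log n\,\I\ \preceq\ A\ \preceq\ \tfrac32\E A+CL\log n\,\I,
\]
where $C$ is an absolute constant.
\end{proposition}

\section{Eigenvalues of Random Gaussian Kernel Matrices}
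We begin with the large eigenvalues, which the integral operator predicts correctly. The predicted exponent of the eigenvalue with index $e^{rd}$ is
\[
P(r)=R+\inf_{s>0}\frac{\log\tr\Sigma^s-r}{s}.
\]

\begin{lemma}\label{lem:large}
If $(\log k)/d\to r$, then $n\lambda_k(\Sigma^{\otimes d})=e^{(P(r)+o(1))d}$. Moreover, with probability at least $1-n^{-4}$, every $k\le n$ satisfies
\[
\big|\lambda_k(K)-n\lambda_k(\Sigma^{\otimes d})\big|\le\tfrac n2\lambda_k(\Sigma^{\otimes d})+C\log n.
\]
\end{lemma}
\begin{proof}
The second claim is Proposition~\ref{prop:bern} for the vectors $\Phi(\x_i)$. For the first, the upper bound follows from $k\lambda_k(\Sigma^{\otimes d})^s\le(\tr\Sigma^s)^d$.

Let $H_s$ be the entropy of $\Sigma^s/\tr\Sigma^s$. It is continuous and strictly decreasing in $s$, and tends to infinity as $s\to0$ because $\Sigma$ has infinite rank. Apply the law of large numbers to $d$ indices drawn with probabilities proportional to $\mu_j^s$. It shows that $\Sigma^{\otimes d}$ has $e^{(H_s+o(1))d}$ eigenvalues with exponent $(\log\tr\Sigma^s-H_s)/s+o(1)$. This bounds $\lambda_k(\Sigma^{\otimes d})$ from below whenever $H_s>r$. If $H_s=r$ has a solution, let $s$ increase to it. The two bounds then meet, and the infimum in $P(r)$ is attained at that solution. Otherwise let $s\to\infty$, and both bounds tend to $\log\mu_1$.
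\end{proof}

\paragraph{Largest Eigenvalue.} The next theorem locates the rate at which the bound $\|K\|\le2$ of~\cite{KR} stops holding.

\begin{theorem}\label{thm:norm}
If $R<\log(1/\mu_1)$, then $\E\|K-\I\|\to0$. If $R>\log(1/\mu_1)$, then with high probability $n\mu_1^d/3\le\|K\|\le2n\mu_1^d$.
\end{theorem}
\begin{proof}
The second claim follows from Lemma~\ref{lem:large}. For the first, let $x,x'$ be independent with distribution $\nu$. As $\nu$ has no atoms, there is $m>0$ with $\E e^{-2am(x-x')^2}\le e^{-6R}$. Fix $0<c\le R/m$ such that $n\mu_1^d\le e^{-cd}$. Markov's inequality for $K_{ij}^{2m}$ shows that, except with probability $n^{-2}$, all off-diagonal entries satisfy $K_{ij}^2\le e^{-cd}$.

Fix a partition of the indices into sets $S$ and $T$. Given $\x_j$ with $j\in T$, the variables $K_{ij}^2$ for $i\in S$ are independent and have mean at most $\mu_1^d$. Replace by zero those that exceed $e^{-cd}$, and apply Proposition~\ref{prop:bern} in dimension one. Except with probability $O(n^{-2})$, every column of $K_{S,T}$ has squared norm at most $L=Ce^{-cd}\log n$. By the same proposition, we may also assume $\|K_{S,S}\|\le C\log n$.

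Given the points in $S$, the columns of $K_{S,T}$ are independent, with second moment matrices at most $\mu_1^dK_{S,S}$. Replace by zero the columns whose squared norm exceeds $L$, and apply the proposition again. We get $\|K_{S,T}\|^2\le Ce^{-cd}\log^2n$, except with probability $O(n^{-2})$. Since $\|K_{S,T}\|\le n$ always, $\E\|K_{S,T}\|\to0$ uniformly in the partition. Finally, $K-\I$ is four times the average over all partitions of $K_{S,T}$, padded with zeros.
\end{proof}

\paragraph{Remaining Eigenvalues.} Eigenvalues below $1$ are governed by a different exponent. With $\sigma$ ranging over density operators, define
\begin{align}
Q(r)&=\inf_{\theta\ge0,\ 0<p\le1,\ \sigma}\left\{\frac{R-r+\log\E g_{\theta,\sigma}^p}{p}-\theta r\right\},\label{eq:Q}\\
\gamma(R)&=\sup_{\theta\ge0,\ \sigma}\big\{\theta R-\E\log g_{\theta,\sigma}\big\}.\label{eq:gamma}
\end{align}
Neither involves $d$. By Lemma~\ref{lem:basic}b) and Jensen's inequality, $Q$ is finite on $(-\infty,R]$ and $\gamma$ is finite everywhere. Since $Q$ is concave and $\gamma$ is convex, $Q$ is continuous on $(-\infty,R)$ and $\gamma$ is continuous.

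\begin{theorem}\label{thm:main}
a) If $k\le n/2$ and $(\log k)/d\to r$, then in probability
\[
\frac1d\log\lambda_k(K)\ \longrightarrow\ \max\{P(r),0\}+\min\{Q(r),0\}.
\]

b) Let $\gamma=\gamma(R)$. For every $\epsilon>0$ there is $c>0$ such that, with high probability, all but $n^{1-c}$ eigenvalues of $K$ lie in $[e^{-(\gamma+\epsilon)d},e^{-(\gamma-\epsilon)d}]$. Moreover $\gamma=-Q(R)$, and $\gamma>0$ if and only if $R>H(\Sigma)$.

c) If $R>H(\Sigma)$ and $\nu$ has unbounded support, then $-\gamma(R)<P(R)$.
\end{theorem}

The proof takes three lemmas. The first is the upper bound, which holds for all $n$ and $d$.

\begin{lemma}\label{lem:upper}
For all $k\le n$, $t>0$, $\theta\ge0$, $0<p\le1$ and $\sigma$,
\[
\Pr[\lambda_k(K)\ge t]\le\frac{2n}{k}\left(\frac{(2/k)^\theta}{t}\right)^p\big(\E g_{\theta,\sigma}^p\big)^d.
\]
\end{lemma}
\begin{proof}
Let $V$ be spanned by the eigenvectors of $\sigma^{\otimes d}$ with eigenvalue above $2/k$. Then $\dim V\le k/2$, and
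\[
b_i:=\dist(\Phi(\x_i),V)^2\le(2/k)^\theta\prod_{j=1}^dg_{\theta,\sigma}(x_{ij}).
\]
Enlarge $V$ to $V'$ by adding every $\Phi(\x_i)$ with $b_i>t$. Projecting the feature vectors onto $V'$ and its complement writes $K$ as a sum of two Gram matrices. The first has rank at most $\dim V'$, and the second has trace at most $\sum_{b_i\le t}b_i$. So the number of eigenvalues of $K$ that are at least $t$ is at most $k/2+\sum_i\min\{1,b_i/t\}$. If $\lambda_k(K)\ge t$, then $\sum_i(b_i/t)^p\ge k/2$, and Markov's inequality finishes the proof.
\end{proof}

For the lower bound, we need to know what the best parameters in Lemma~\ref{lem:upper} look like.

\begin{definition}[Balanced Triple]
Let $\theta\ge0$ and $0\le p\le1$. Suppose that $g=g_{\theta,\sigma}$ is finite almost surely and $\E g^p<\infty$. Define a distribution $\rho$ and a unit vector $u(x)$ by
\[
d\rho=\frac{g^p}{\E g^p}\,d\nu,\qquad u(x)=\frac{\sigma^{-\theta/2}\phi(x)}{\sqrt{g(x)}}.
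\]
The triple $(\theta,p,\sigma)$ is \emph{balanced} if $\tr\sigma^{1/2}<\infty$, if $\E_\rho g^c<\infty$ for some $c>0$, and if
\begin{equation}\label{eq:fixed}
\E_\rho[uu^\top]=\sigma.
\end{equation}
For such a triple, we write $h=H(\sigma)$, $G=\E_\rho\log g$ and $D=pG-\log\E g^p$.
\end{definition}

Here $D$ is the relative entropy of $\rho$ with respect to $\nu$. The triple $(0,p,\Sigma)$ is balanced, with $G=D=0$.

Write $\|g\|_p=(\E g^p)^{1/p}$ for $p>0$ and $\|g\|_0=\exp(\E\log g)$. Put
\[
\Lambda(\theta,p)=\inf_\sigma\log\|g_{\theta,\sigma}\|_p,
\]
which is finite by Lemma~\ref{lem:basic}a).

\begin{lemma}\label{lem:opt}
The function $\Lambda$ is lower semicontinuous on $[0,\infty)\times[0,1]$. For each $(\theta,p)$, the infimum is attained at some $\sigma$ for which $(\theta,p,\sigma)$ is balanced.
\end{lemma}
\begin{proof}
At $\theta=0$, take $\sigma=\Sigma$, and note that $\Lambda\ge0=\Lambda(0,p)$. So assume $\theta>0$.

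Let $(\theta_m,p_m)\to(\theta,p)$, let $\sigma^{(m)}$ be any density operators, and let $g_m=g_{\theta_m,\sigma^{(m)}}$. Along a subsequence, $B_m=(\sigma^{(m)})^{\theta_m}$ converges to some $B\succeq0$ in the weak operator topology. The max--min formula for eigenvalues gives $\lambda_j(B)\le\liminf_m\lambda_j(B_m)$. So $B$ is compact, and $\tr B^{1/\theta}\le1$ by Fatou's lemma. Also,
\[
\langle\phi,B^{-1}\phi\rangle=\sup_{\vv}\big(2\langle\vv,\phi\rangle-\langle\vv,B\vv\rangle\big)\le\liminf_mg_m.
\]
Increase one eigenvalue of $B^{1/\theta}$, if necessary, to obtain a density operator $\sigma$. Then $g_{\theta,\sigma}\le\liminf_m g_m$. Fatou's lemma gives $\|g_{\theta,\sigma}\|_p\le\liminf_m\|g_m\|_{p_m}$, where for $p=0$ we first use $\|g_m\|_{p_m}\ge\|g_m\|_0$. This proves both lower semicontinuity and attainment.

Now let $\sigma$ be a minimizer and $g=g_{\theta,\sigma}$. Since $g$ is finite almost surely, $\phi(x)$ and $u(x)$ lie almost surely in the closure of the range of $\sigma$. Let $T$ be a symmetric operator supported on the span of finitely many eigenvectors of $\sigma$ with positive eigenvalues. For small $|\epsilon|$, set
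\[
B_\epsilon=\sigma^{\theta/2}(\I+\epsilon T)^{-1}\sigma^{\theta/2},\qquad
z_\epsilon=\tr B_\epsilon^{1/\theta}=1-\frac\epsilon\theta\tr(\sigma T)+O(\epsilon^2).
\]
The expansion is valid because only a finite-dimensional block changes. Replacing $\sigma$ by the density operator $B_\epsilon^{1/\theta}/z_\epsilon$ multiplies $g$ by $z_\epsilon^\theta(1+\epsilon\langle u,Tu\rangle)$. The derivative of $\log\|g\|_p$ at $\epsilon=0$ is therefore $\E_\rho\langle u,Tu\rangle-\tr(\sigma T)$. It vanishes for every $T$, which proves~\eqref{eq:fixed}.

Conjugating~\eqref{eq:fixed} by $\sigma^{\theta/2}$, and using $g\ge1$ and $p\le1$, we get
\[
\sigma^{1+\theta}=\frac{\E[g^{p-1}\phi\phi^\top]}{\E g^p}\preceq\Sigma.
\]
Hence $\lambda_j(\sigma)\le\mu_j^{1/(1+\theta)}$, and $\tr\sigma^{1/2}<\infty$ by Lemma~\ref{lem:basic}a). Finally, $g_{\theta+1/2,\sigma}\ge g^{1+1/(2\theta)}$ by Jensen's inequality, so
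\[
\E_\rho g^{1/(2\theta)}\le\E_\rho[g_{\theta+1/2,\sigma}/g]=\E_\rho\langle u,\sigma^{-1/2}u\rangle=\tr\sigma^{1/2}<\infty.\qedhere
\]
\end{proof}

Every balanced triple yields a lower bound. The idea is to keep only the sample points that look as if they were drawn from $\rho^{\otimes d}$.

\begin{lemma}\label{lem:lower}
Let $(\theta,p,\sigma)$ be balanced and $\epsilon>0$. The following hold with high probability.

a) If $p=0$ and $h>R$, then all but $n^{1-c}$ eigenvalues of $K$ are at least $e^{(G-\theta h-\epsilon)d}$, for some $c>0$.

b) If $h+D\le R$ and $(\log k)/d\to r<h$, then $\lambda_k(K)\ge e^{(R-D-h+G-\theta h-\epsilon)d}$.
\end{lemma}
\begin{proof}
Fix a small $\delta>0$. Write $g(\x)=\prod_jg(x_j)$ and $U(\x)=u(x_1)\otimes\dots\otimes u(x_d)$. Then
\begin{equation}\label{eq:factor}
\Phi(\x)=\sqrt{g(\x)}\,(\sigma^{\otimes d})^{\theta/2}U(\x),\qquad\E_{\rho^{\otimes d}}[UU^\top]=\sigma^{\otimes d}.
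\end{equation}
Let $\Pi$ be the spectral projection of $\sigma^{\otimes d}$ for the interval $[e^{-(h+\delta)d},e^{-(h-\delta)d}]$. Its rank is at most $e^{(h+\delta)d}$. The random variable that equals $\log(1/\sigma_j)$ with probability $\sigma_j$ has mean $h$, and has an exponential moment because $\tr\sigma^{1/2}<\infty$. So Chernoff's bound gives
\[
\E_{\rho^{\otimes d}}\|(\I-\Pi)U\|^2=\tr\big((\I-\Pi)\sigma^{\otimes d}\big)\le e^{-cd}.
\]
Chernoff's bound also applies to $\log g$ under $\rho$. Hence the set
\[
\mathcal A=\big\{\x:\ |\log g(\x)-Gd|\le\delta d,\ \ \|\Pi U(\x)\|^2\ge1/2\big\}
\]
has $\rho^{\otimes d}(\mathcal A)\ge1-e^{-cd}$. On $\mathcal A$, the density of $\rho^{\otimes d}$ with respect to $\nu^{\otimes d}$ lies between $e^{(D-\delta)d}$ and $e^{(D+\delta)d}$. Therefore
\begin{equation}\label{eq:change}
\nu^{\otimes d}(\mathcal A)\ge\tfrac12e^{-(D+\delta)d},\qquad\nu^{\otimes d}(\,\cdot\mid\mathcal A)\le2e^{2\delta d}\rho^{\otimes d}.
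\end{equation}

Let $S=\{i:\x_i\in\mathcal A\}$ and $m=|S|$. Let $W$ be the Gram matrix of the unit vectors $\w_i=\Pi U(\x_i)/\|\Pi U(\x_i)\|$ for $i\in S$. By~\eqref{eq:factor}, $K_{S,S}\succeq e^{-\theta(h+\delta)d}\Delta W\Delta$, where $\Delta$ is diagonal with entries $\sqrt{g(\x_i)}\,\|\Pi U(\x_i)\|$. By interlacing and the definition of $\mathcal A$, every $j\le m$ satisfies
\begin{equation}\label{eq:KW}
\lambda_j(K)\ge\tfrac12e^{(G-\theta h-(1+\theta)\delta)d}\,\lambda_j(W).
\end{equation}
Given $S$, the points $\x_i$ for $i\in S$ are independent with distribution $\nu^{\otimes d}(\,\cdot\mid\mathcal A)$. Put $N=\frac14e^{(h-3\delta)d}$. By~\eqref{eq:factor} and~\eqref{eq:change},
\[
\E[\w_i\w_i^\top\mid S]\preceq4e^{2\delta d}\,\Pi\sigma^{\otimes d}\Pi\preceq\I/N.
\]
So each off-diagonal entry of $W$ has conditional second moment at most $1/N$, and
\begin{equation}\label{eq:frob}
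\E\big[\|W-\I\|_F^2\mid S\big]\le m^2/N.
\end{equation}

For Part a), take $5\delta<h-R$. Here $\rho=\nu$, so $\E[n-m]\le ne^{-cd}$. At most $4\|W-\I\|_F^2$ eigenvalues of $W$ are below $1/2$, and $m^2/N\le ne^{-\delta d}$. For small $\delta$, the claim follows from~\eqref{eq:KW},~\eqref{eq:frob} and Markov's inequality.

For Part b), take $5\delta<h-r$. The variable $m$ is binomial, so~\eqref{eq:change} gives $m\ge e^{(R-D-2\delta)d}\ge N$ with high probability. By~\eqref{eq:frob}, with high probability $\|W\|_F^2\le2e^{\delta d}m^2/N$. The top $k$ eigenvalues of $W$ then sum to at most $\sqrt k\,\|W\|_F\le m/2$. But $\tr W=m$, and $W$ has rank at most $e^{(h+\delta)d}$. Hence
\[
\lambda_k(W)\ge\tfrac m2e^{-(h+\delta)d}\ge\tfrac12e^{(R-D-h-3\delta)d}.
\]
Substituting in~\eqref{eq:KW} and taking $\delta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
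We first record an optimality condition in $\theta$. Fix $p$ and a number $r'$, and suppose that $\theta$ minimizes $\Lambda(\theta,p)-\theta r'$ over $\theta\ge0$. Take $\sigma$ from Lemma~\ref{lem:opt}, with $\sigma=\Sigma$ if $\theta=0$. For small $|\zeta|$ with $\theta+\zeta\ge0$, we have $g_{\theta+\zeta,\sigma}=g\,\langle u,\sigma^{-\zeta}u\rangle$. Jensen's inequality and~\eqref{eq:fixed} give
\begin{equation}\label{eq:shift}
\Lambda(\theta+\zeta,p)\le\Lambda(\theta,p)+\log\tr\sigma^{1-\zeta}=\Lambda(\theta,p)+\zeta h+O(\zeta^2).
\end{equation}
Comparing with the minimality of $\theta$, we obtain
\begin{equation}\label{eq:h}
h=r'\ \text{ if }\theta>0,\qquad h\ge r'\ \text{ if }\theta=0.
\end{equation}

\emph{Proof of Part b).} Let $R'>R$. By Lemmas~\ref{lem:basic}b) and~\ref{lem:opt}, the supremum defining $\gamma(R')$ is attained at a balanced triple $(\theta,0,\sigma)$. By~\eqref{eq:h}, $h\ge R'>R$ and $G-\theta h=-\gamma(R')$. Lemma~\ref{lem:lower}a), with $R'$ close to $R$, gives the lower bound.

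A balanced triple $(\theta,0,\sigma)$ has $\E g^c<\infty$, so $\|g\|_p$ decreases to $\|g\|_0$ as $p\to0$. Hence $\inf_{p>0}\Lambda(\theta,p)=\Lambda(\theta,0)$, which gives $Q(R)=-\gamma(R)$. Fix a nearly optimal triple in~\eqref{eq:Q} at $r=R$. Lemma~\ref{lem:upper}, with $k=\lceil n^{1-c}\rceil$ and $c$ small, gives the upper bound.

Inequality~\eqref{eq:shift} holds at $\theta=0$ whether or not $0$ is a minimizer. It shows that $\gamma(R)>0$ when $R>H(\Sigma)$. Conversely, Jensen's inequality and the nonnegativity of quantum relative entropy give $\E\log g_{\theta,\sigma}\ge-\theta\tr(\Sigma\log\sigma)\ge\theta H(\Sigma)$ for $\theta>0$. So $\gamma(R)=0$ when $R\le H(\Sigma)$.

\emph{Proof of Part a).} We claim that, for every $\epsilon>0$, with high probability
\begin{equation}\label{eq:sandwich}
\min\{Q(r),0\}-\epsilon\ \le\ \tfrac1d\log\lambda_k(K)\ \le\ Q(r)+\epsilon.
\end{equation}
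The upper bound is Lemma~\ref{lem:upper}. For $r=R$, the lower bound follows from Part b). So let $r<r'<R$. The function $(R-r')/p+\Lambda(\theta,p)-\theta r'$ is lower semicontinuous, and by Lemma~\ref{lem:basic}b) it is at least $(R-r')/p+\theta-C$. It therefore attains its infimum $Q(r')$, and Lemma~\ref{lem:opt} extends the minimizer to a balanced triple with $p>0$.

If $\theta=0$, then $H(\Sigma)\ge r'$ by~\eqref{eq:h}. Apply Lemma~\ref{lem:lower}a) with the triple $(0,0,\Sigma)$ to the first $\lceil e^{(r+r')d/2}\rceil$ points. By interlacing, $\lambda_k(K)\ge e^{-\epsilon d}$ with high probability.

If $\theta>0$, then $h=r'$. With $\theta$ and $\sigma$ fixed, the expression in~\eqref{eq:Q} is differentiable in $p$, because $\E_\rho g^c<\infty$. Its derivative is $(D-R+r')/p^2$. Thus $D\le R-r'$, with equality unless $p=1$. In either case,
\[
Q(r')=\frac{R-r'-D}{p}+G-\theta r'=R-D-h+G-\theta h.
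\]
Lemma~\ref{lem:lower}b) gives $\lambda_k(K)\ge e^{(Q(r')-\epsilon/2)d}$ with high probability. Choosing $r'$ close to $r$ proves~\eqref{eq:sandwich}.

If $P(r)\le0$, Lemma~\ref{lem:large} gives $\lambda_k(K)\le e^{o(d)}$, so the limit is $\min\{Q(r),0\}$ by~\eqref{eq:sandwich}. If $P(r)>0$, Lemma~\ref{lem:large} shows that the limit is $P(r)$, and~\eqref{eq:sandwich} then forces $Q(r)\ge P(r)>0$. Both cases agree with the stated formula.

\emph{Proof of Part c).} Since $R>H(\Sigma)$, the infimum in $P(R)$ is attained at some $s<1$, by the proof of Lemma~\ref{lem:large}. Take $\sigma=\Sigma^s/\tr\Sigma^s$ and $\theta=1/s-1$. Then $\E g=(\tr\Sigma^s)^{1/s}$, so $P(R)=\log\E g-\theta R$. As $|x|\to\infty$, $\phi(x)$ tends weakly to zero, so $g(x)\to\infty$ by~\eqref{eq:dist}. Thus $g$ is not almost surely constant, and Jensen's inequality is strict:
\[
-\gamma(R)\le\E\log g-\theta R<\log\E g-\theta R=P(R).\qedhere
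\]
\end{proof}

\begin{remark}
To compute $\gamma(R)$, it suffices to find one balanced triple $(\theta,0,\sigma)$ with $h=R$. By definition, $\gamma(R)\ge\theta R-G$. At any rate $R'<R$, Lemma~\ref{lem:lower}a) and Theorem~\ref{thm:main}b) give $\gamma(R')\le\theta R-G$. By continuity, $\gamma(R)=\theta R-G$.
\end{remark}

\paragraph{Standard Normal Data.} Here the variational problem has a closed form. Let $f(b)=(1+b)\log(1+b)-b\log b$, and define $b_0>0$ by $b_0(1+b_0)=2a$. The spectrum of $\Sigma$ in this case is classical~\cite{ZWRM}.

\begin{proposition}\label{prop:normal}
Let $\nu=N(0,1)$. Then $\mu_1=1/(1+b_0)$ and $H(\Sigma)=f(b_0)$. For $R=f(b)$ with $b\ge b_0$, let $t=b/(1+b)$, and let $q\in(0,1)$ solve $1/q-q=(1+2b)/(2a)$. Then
\[
\gamma(R)=b\log\frac tq-\frac12\log\frac{1-q^2}{1-t^2}-b+\frac{(1+2b)q}{1+q}.
\]
\end{proposition}
\begin{proof}
Let $\mathrm h_j$ be the Hermite polynomials, orthonormal for $N(0,1)$. By Mehler's formula, the vectors
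\[
\phi_q(\xi)=\Big((1-q^2)^{1/4}\,q^{j/2}\,e^{-q\xi^2/(2+2q)}\,\mathrm h_j(\xi)\Big)_{j\ge0}
\]
satisfy $\langle\phi_q(\xi),\phi_q(\xi')\rangle=\exp\big(-\frac{q(\xi-\xi')^2}{2(1-q^2)}\big)$. With $\xi=\sqrt{1+2b}\,x$, this is our kernel. So, after an orthogonal change of basis, $\phi(x)=\phi_q(\xi)$.

The condition $b\ge b_0$ is equivalent to $q\le t$. Define $\theta\ge0$ by $q=t^{1+\theta}$. Let $\sigma$ be diagonal with entries $(1-t)t^j$, so that $h=f(b)=R$. Then $u(x)=\phi_t(\xi)$, and
\[
g(x)=(1-t)^{-\theta}\sqrt{\frac{1-q^2}{1-t^2}}\,\exp\Big(\Big(\frac t{1+t}-\frac q{1+q}\Big)\xi^2\Big).
\]
The variance of $\xi$ is $(1+t)/(1-t)$. So its density, multiplied by $e^{-t\xi^2/(1+t)}$, is $\sqrt{(1-t)/(1+t)}$ times the standard normal density. Orthonormality gives $\E[uu^\top]=\sigma$. The integrability conditions are immediate, so $(\theta,0,\sigma)$ is balanced. The case $b=b_0$ has $\theta=0$ and identifies $\Sigma$. In general, $\theta R=-\theta\log(1-t)+b\log(t/q)$, and the formula follows from the remark above.
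\end{proof}

For standard normal data, the boundary in Theorem~\ref{thm:norm} is therefore $a=e^R(e^R-1)/2$. As $R\to0$, this shows that the factor $2$ in the condition $a\ge(2+\delta)(\log n)/d$ of~\cite{KR} can be lowered to $1/2$ and no further. At $R=1$, the boundary exceeds $2.3$, so the restriction $n\le e^{C_1d}$ in~\cite{KR} cannot be dropped.

The example in the introduction is $a=1$ and $b=2$. There $R=\log6.75$ and $\gamma\approx0.354$, whereas $-P(R)=\log(32/27)\approx0.170$.

\section{Application: The Optimal Noise for Releasing Kernel Ridge Regression Coefficients}
We use the attribute privacy setting of~\cite{KRSU,KR}. The matrix $X$ with rows $\x_i$ is public, and $\y\in\{0,1\}^n$ is sensitive. Given $X$, we take the $y_i$ to be independent, with means $\eta_i$ known to the attacker. For example, $\eta_i=1/2$ gives a uniformly random $\y$. An attacker who sees only $X$ makes, at best, $\sum_i\min\{\eta_i,1-\eta_i\}$ errors on average.

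\paragraph{Kernel Ridge Regression Background.} Kernel ridge regression with parameter $\lambda>0$ has coefficient vector $\alpha^\star=(K+\lambda\I)^{-1}\y$. Its fitted values at the sample points are $K\alpha^\star$. Both have the form $\psi(K)\y$, with
\[
\psi(t)=\frac1{t+\lambda}\quad\text{(coefficients)},\qquad\psi(t)=\frac t{t+\lambda}\quad\text{(fitted values)}.
\]
A mechanism has \emph{noise at most $\beta$} if it always outputs $\vv=\psi(K)\y+\e$ with $\|\e\|_\infty\le\beta$. The vector $\e$ may depend on the data in any way.

\paragraph{Reconstruction Attack.} The attack in~\cite{KR} inverts $\psi(K)$ on the whole space, which is why it pays for $\|K\|$. We invert it only on the bulk of the spectrum. Given $\epsilon>0$, the attack has three steps.
\begin{enumerate}
\item Compute the spectral projection $\Pi$ of $K$ for the interval $J=[e^{-(\gamma+\epsilon)d},e^{-(\gamma-\epsilon)d}]$.
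\item Set $\z=\psi(K)^{-1}\Pi\vv+(\I-\Pi)\eta$, where $\eta=(\eta_1,\dots,\eta_n)$.
\item Round each coordinate of $\z$ to the nearer of $0$ and $1$, and output the result $\hat\y$.
\end{enumerate}

\begin{proposition}\label{prop:privacy}
Let $|\log\lambda|=O(\log n)$, let $\psi$ be either function above, and put $\beta^\star=\psi(e^{-\gamma(R)d})$. Fix $\epsilon>0$. With high probability over $X$, the following hold, with expectations taken given $X$.

1) Against every mechanism with noise at most $e^{-2\epsilon d}\beta^\star$, the attack above has $\E\,d_H(\y,\hat\y)\le n^{1-c}$.

2) There is a mechanism with noise at most $e^{3\epsilon d}\beta^\star$ against which every attack, efficient or not, has
\[
\E\,d_H(\y,\hat\y)\ge\sum_i\min\{\eta_i,1-\eta_i\}-o(n).
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}b), we may fix $X$ such that $\I-\Pi$ has rank at most $n^{1-c}$. Both choices of $\psi$ satisfy $|\log\psi(t)-\log\psi(t')|\le|\log t-\log t'|$. So on $J$, the function $\psi$ is within a factor $e^{\epsilon d}$ of $\beta^\star$. Note also that $\y$ has covariance at most $\I/4$.

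For Part 1), $\z-\y=\psi(K)^{-1}\Pi\e-(\I-\Pi)(\y-\eta)$, and the two terms are orthogonal. Thus
\[
\E\|\z-\y\|^2\le ne^{-2\epsilon d}+n^{1-c}/4.
\]
Each wrongly rounded coordinate contributes at least $1/4$ to $\|\z-\y\|^2$. The claim follows after decreasing $c$.

For Part 2), add independent $N(0,\tau^2)$ noise to each coordinate, with $\tau=e^{2\epsilon d}\beta^\star$, and clip the noise at $\pm e^{\epsilon d}\tau$. The probability that any coordinate is clipped is $o(1)$, so we may ignore clipping at a cost of $o(n)$ errors. The Gaussian distribution maximizes entropy for a given covariance, so the mutual information satisfies
\[
I(\y;\vv)\le\frac12\sum_{j=1}^n\log\Big(1+\frac{\psi(\lambda_j(K))^2}{4\tau^2}\Big)\le ne^{-2\epsilon d}+Cn^{1-c}\log n=o(n).
\]
Here the eigenvalues outside $J$ are handled by $\psi/\tau\le n^C$. Let $\hat\eta_i=\Pr[y_i=1\mid\vv]$. By Pinsker's inequality and the independence of the $y_i$,
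\[
2\sum_i\E(\hat\eta_i-\eta_i)^2\le\sum_iI(y_i;\vv)\le I(\y;\vv).
\]
Hence $\sum_i\E|\hat\eta_i-\eta_i|=o(n)$. Every attack makes at least $\sum_i\E\min\{\hat\eta_i,1-\hat\eta_i\}$ errors on average, which proves the claim.
\end{proof}

For the coefficients, the threshold is $\beta^\star=1/(\lambda+e^{-\gamma d})$, up to a factor $n^{o(1)}$. When $R\le H(\Sigma)$, this agrees with the bound $1/(2+\lambda)$ of~\cite[Proposition 4.2]{KR}, even at rates where $\|K\|$ is exponentially large. When $R>H(\Sigma)$ and $\lambda$ is polynomially small, the threshold is larger than that bound by a power of $n$. The fitted values move in the opposite direction: for constant $\lambda$, noise $e^{-(\gamma+o(1))d}$ is both necessary and sufficient.

\paragraph{Note on Worst-case Attributes.} The attack in~\cite{KR} succeeds for every $\y$, whereas Part 1) concerns random $\y$. Part 2) with $\eta_i=1/2$ rules out attacks in either sense on these designs. For $R<\log(1/\mu_1)$, Theorem~\ref{thm:norm} and~\cite[Lemma 4.1]{KR} show that the two notions have the same threshold for the coefficients. At higher rates, we do not determine the threshold for reconstructing every $\y$.

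\end{document}
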